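# Near-Tight Cell-Probe Lower Bounds for Dynamic DBSCAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Shomorony and Macgregor (2025) state an update time of $O(t^2k(d+\log n))$ for DBSCAN on $n$ points in $\mathbb R^d$, with $t$ hash functions and density threshold $k$. They ask whether the logarithmic factors can be reduced. We prove unconditional limits on any such improvement. Let $\Lambda=\log n/\log\log n$, $t\ge2$ and $k\ge3$. If $t^2k\le\sqrt\Lambda$, maintaining their clustering costs $\Omega(t^2k\Lambda)$ amortized time, already in dimension $O(\log(tk))$. This is tight up to a factor $O((\log\log n)^3)$. For their choice $t,k=\Theta(\log n)$, the cost is $\Omega(\Lambda^2)$ in dimension $O(\log\log n)$. Analogous bounds hold for classical and approximate DBSCAN. The main ingredient is a direct-sum theorem for dynamic prefix sums with a one-bit answer.

## 1 INTRODUCTION

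DBSCAN (Ester et al., 1996) marks points in dense neighborhoods as core points and forms clusters by linking nearby core points. Esfandiari et al. (2021) made the method nearly linear by replacing neighborhoods with buckets of shifted grids. Shin et al. (2025) studied a dynamic version. There, one update can change the status of about $tk$ points, each lying in $t$ buckets, and every resulting link costs a logarithmic factor. With $t,k=\Theta(\log n)$ this gives $O(d\log^3n+\log^4n)$.

These $t^2k$ links are far from arbitrary. They arise near a single point, and on an insertion they all join a single cluster. One might therefore hope to process them together, at a cost closer to $t^2k+\log n$ than to $t^2k\log n$.

Earlier lower bounds leave this possibility open. Edge updates in dynamic connectivity cost $\Omega(\log n)$ (Pătraşcu and Demaine, 2006). Gan and Tao (2017) give conditional hardness for Euclidean DBSCAN, together with a relaxation that has polylogarithmic updates in fixed dimension. For problems with one-bit answers, Larsen et al. (2018) and Larsen and Yu (2023) proved bounds of order $\log^{3/2}n$, up to $\log\log n$ factors. Ko (2026a,b,c) reached $\Omega(\Lambda^2)$, including amortized bounds for set disjointness and subgraph connectivity. The preprint arXiv:2612.38361 treats query sets of only $\Theta(\Lambda^2)$ elements. However, a disjointness query with $\Delta$ elements takes only $O(\Delta)$ probes, so that problem cannot yield the product $\Delta\log n$.

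We show that the product is necessary, up to a $\log\log n$ factor, for all $\Delta=t^2k\le\sqrt\Lambda$. We first construct a dataset in which one insertion merges $\Omega(t^2k)$ prescribed clusters. The construction does not depend on the random shifts. We then prove that testing whether any of $\Delta$ dynamic prefix sums vanishes requires $\Omega(\Delta\Lambda)$ probes in this range. For larger $\Delta$ we obtain a bound that grows to $\Omega(\Lambda^2)$. We also identify a gap in the deletion procedure of Shin et al. and repair it, which gives the nearly matching upper bound.

## 2 PRELIMINARIES

Throughout, $\log$ is base two and $[a]=\{1,\dots,a\}$.

### 2.1 DBSCAN

**Definition 1 (Hash-Based Clustering; Shin et al., 2025).** Let $h_i(x)=\lfloor(x+\eta_i\mathbf 1)/(2\varepsilon)\rfloor$ for $i\in[t]$, where the $\eta_i$ are independent and uniform in $[0,2\varepsilon)$. Two points *collide* if they share a bucket of some $h_i$. A point is *core* if one of its buckets holds at least $k$ points. The clusters are the components of the collision graph $H$ on the core points.

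**Definition 2 (Approximate Classical DBSCAN).** Here a point is core if at least $k$ points lie within distance $\varepsilon$ of it. A partition of the core points is *$c$-approximate* if core points within distance $\varepsilon$ share a cluster, and any two points of a cluster are joined by a chain of core points with steps at most $c\varepsilon$. The case $c=1$ is exact DBSCAN.

The operations are insertion, deletion, and testing whether two core points share a cluster. Two calls to the GetCluster procedure of Shin et al. implement the test. We allow coincident points; Remark 1 removes them.

### 2.2 The Cell-Probe Model

Memory cells and addresses have $w=\Theta(\log n)$ bits, and only memory accesses are charged. Data structures may be randomized but must answer correctly. The *amortized cost* is at most $\theta$ if every sequence of $s$ operations, starting from the empty set and holding at most $n$ points at a time, uses at most $s\theta$ probes in expectation. The expectation includes the hash functions. Lower bounds in this model apply to the word RAM.

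### 2.3 Prefix Sums

**Definition 3 (Multi-Prefix Problem).** Let $N$ be a power of two. We maintain an array $A\in\mathbb Z_L^N$, initially zero, under changes to single entries. A family of $m=N^4$ queries is fixed in advance. Each query has $\Delta$ *slots*, each holding a position in $[N]$. Its answer is *yes* if $A_1+\dots+A_u=0$ for the position $u$ in some slot.

Our input consists of *rounds*. Round $\tau$ assigns a fresh uniform value to position $1+\mathrm{rev}(\tau\bmod N)$, where $\mathrm{rev}$ reverses $\log N$ bits. It then asks $L$ independent uniform queries from the family.

## 3 HARD INSTANCES FOR DYNAMIC DBSCAN

Assume $t\ge2$ and $k\ge3$. Choose integers $1\le r\le t/2$ and $1\le\kappa\le k-1$. Put $\Delta=r^2\kappa$ and choose $b$ with $2^b>2\Delta$. We encode the multi-prefix problem in dimension $4b+3$.

Every point has the form $(\varepsilon/r)\xi$ with $\xi$ integral. On such points, the hash function with shift $\eta$ equals
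$$\xi\mapsto\left\lfloor\frac{\xi+i\mathbf 1}{2r}\right\rfloor,\qquad i=\lfloor r\eta/\varepsilon\rfloor\in\{0,\dots,2r-1\}.$$
Call this map *grid $i$*. It is *low* if $i<r$ and *high* otherwise. It is *present* if it arises from one of the $t$ hash functions.

Write $\xi=(z,rx)$, where $z\in\mathbb Z^{4b}$ is the *color* and $x\in\mathbb Z^3$ is the *site*. For nonzero $c\in\{0,1\}^b$, put $\sigma(j,c)=((2r-1-j)c,\,-jc)$. With $i$ ranging over low grids and $j$ over high grids, the colors are
$$o=(0,0),\qquad y_{ia}=(\sigma(i,c_{ia}),0)\quad(0\le a\le\kappa),$$
$$z_{iaj}=(\sigma(i,c_{ia}),\sigma(j,c_{iaj}))\quad(1\le a\le\kappa).$$
The words $c_{ia}$ are distinct and nonzero, and so are the words $c_{iaj}$.

**Lemma 1.**

1. In low grid $i$, the colors $o,y_{i0},\dots,y_{i\kappa}$ agree. In high grid $j$, each $z_{iaj}$ agrees with $y_{ia}$. There are no other agreements between distinct colors.
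2. Sites at $\ell_\infty$-distance at least two never agree. Sites that differ in just one coordinate, with values $v$ and $v+1$, agree exactly in the low grids if $v$ is even, and exactly in the high grids if $v$ is odd.

*Proof.* Grid $i$ maps $\sigma(j,c)$ to $(0,-c)$, $(0,0)$ or $(c,0)$ according as $i<j$, $i=j$ or $i>j$. Thus $\sigma(j,c)$ agrees with zero only in grid $j$, and in every other grid its image determines $c$. Applying this to both halves of a color gives the first claim. The second follows by evaluating $\lfloor(rv+i)/(2r)\rfloor$. ∎

Identify the $\Delta$ slots with the triples $(i,a,j)$, $a\ge1$. A slot is *live* if grids $i$ and $j$ are present.

We represent prefix sums by the usual layered graph (see Pătraşcu and Demaine, 2006), and ask a query by activating a vertex, as in Pătraşcu (2010). The *nets* are the pairs $(u,v)$ with $0\le u\le N$ and $v\in\mathbb Z_L$, numbered $1,\dots,E$. The *devices*, numbered $1,\dots,M$, are a *switch* for each pair of nets $(u-1,v),(u,v')$ and a *trigger* for each query.

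A *pile* consists of $k$ coincident points. A *wire* of color $z$ from device $f$ to net $e$ consists of piles of color $z$ at $(2f,2e,1)$ and at all sites $(2f,y,0)$ with $1\le y\le2E$. The wire is *owned* by $e$. The permanent points are as follows.

- Net $e$ owns a *row*, with a pile of every color at each site $(x,2e,2)$, $0\le x\le2M$.
- A switch $f$ between nets $e$ and $e'$ has a wire of color $o$ to $e$.
- If slot $(i,a,j)$ of trigger $f$ holds position $u$, then $f$ has a wire of color $z_{iaj}$ to net $(u,0)$. This net also owns one *port* point of that color at $(2f,0,0)$.
- For each low $i$, trigger $f$ has $k-1$ unowned *dormant* points at $(2f,0,0)$. There is one of each color $y_{i1},\dots,y_{i\kappa}$, and the rest have color $y_{i0}$.

To turn on the switch $f$ between $e$ and $e'$, insert one point of color $o$ at $(2f,2e',1)$. We keep the switch between $(u-1,v)$ and $(u,v')$ on exactly when $v'=v+A_u$.

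To ask the query with trigger $f$, insert a *trigger point* of color $o$ at $(2f,0,0)$. Compare its cluster with that of a *ground point*, namely a point of color $o$ in the row of net $(0,0)$. Then delete the trigger point. A round therefore takes $O(L)$ operations.

**Lemma 2.** Suppose some slot is live. Then the trigger point is core. It shares a cluster with the ground point if and only if $A_1+\dots+A_u=0$ for the position $u$ in some live slot.

*Proof.* Points with different owners never collide. Indeed, if their sites are within $\ell_\infty$-distance one, they belong to the same trigger and have different colors $z_{iaj}$.

Both a low and a high grid are present, so equal colors at sites one axis step apart collide. Every port and every inserted switch point thus collides with a pile and is core. For a live slot, the colors $o,y_{ia},z_{iaj}$ are connected within each row. Hence all points of a net having color $o$ or the color of a live slot are connected. An inserted switch point joins these sets for its two nets and collides with nothing outside those nets.

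A dormant point cannot collide with a wire. Its color agrees with a trigger's wire color only in a high grid, whereas $(2f,0,0)$ and $(2f,1,0)$ agree only in low grids. Without the trigger point, each of its buckets therefore holds either at most $k-1$ dormant points, or one dormant point and one port. Since $k\ge3$, it is not core.

The trigger point raises its bucket in every present low grid $i$ to size $k$. It becomes core, as do exactly those dormant points of this trigger whose index $i$ is present. These points collide with exactly the ports of the live slots. Finally, the switches connect net $(u,0)$ to net $(0,0)$ exactly when $A_1+\dots+A_u=0$. ∎

## 4 THEORETICAL RESULTS

### 4.1 Time Complexity

Fix a constant $\gamma>0$, and define
$$\varphi(\Delta)=\min\{\Delta,\ \sqrt{\Delta+\Lambda},\ \Lambda\}.$$
The next two theorems use the hardness of the multi-prefix problem, which is Theorem 4 below.

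**Theorem 1.** Let $t\ge2$, $3\le k\le n^{1-\gamma}$ and $d\ge11$. Maintaining the hash-based clustering has amortized cost
$$\Omega\big(\Lambda\cdot\varphi(\min\{t^2k,\,2^{d/4}\})\big).$$
In particular:

1. If $t^2k\le\sqrt\Lambda$ and $d\ge4\log(t^2k)$, the cost is $\Omega(t^2k\log n/\log\log n)$.
2. If $t=\Omega(\log n)$ and $d\ge8\log\log n$, the cost is $\Omega((\log n/\log\log n)^2)$.

*Proof.* Let $N$ be the largest power of two at most $n^{\gamma/6}$. Put $b=\lfloor(d-3)/4\rfloor$ and $\Delta_0=\min\{2^{b-2},(\log N/\log\log N)^2\}$. Use Section 3, padded with zero coordinates, with
$$r=\min\{\lfloor t/2\rfloor,\lfloor\sqrt{\Delta_0}\rfloor\},\qquad \kappa=\min\{k-1,\lfloor\Delta_0/r^2\rfloor\},\qquad L=10\Delta.$$
Then $\Delta=\Theta(\min\{t^2k,2^{d/4},\Lambda^2\})$. The number of points is $O(k\Delta EM)$, which is at most $kN^6\le n$ for large $n$.

By Theorem 4 and a union bound over $2^\Delta$ subsets, there is one query family whose restriction to every set of at least $\Delta/10$ slots is hard. Fix this family.

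Slot $(i,a,j)$ is live if grid $i$ occurs among the first $r$ hash functions and grid $j$ among the next $r$. This has probability at least $(1-e^{-1/2})^2>0.15$. So with probability at least $0.05$, at least $\Delta/10$ slots are live.

Insert the initial points and run $T\ge\max\{n,4N\}$ rounds, for $O(TL)$ operations in all. Whenever $\Delta/10$ slots are live, Lemma 2 and Theorem 4 give conditional expected cost $\Omega(TL\Lambda\varphi(\Delta))$. The input distribution is independent of the hash functions, so some fixed sequence has this expected cost, up to a constant. ∎

**Theorem 2.** For every fixed $1\le c<\sqrt2$ there is $\beta>0$ with the following property. For $d\ge4$ and $1\le k\le n^{1-\gamma}$, maintaining $c$-approximate classical DBSCAN has amortized cost $\Omega(\Lambda\cdot\varphi(2^{\beta d}))$.

*Proof.* Scale to $\varepsilon=1$. Normalized random sign vectors give $2^{\Omega(d)}$ unit vectors in $\mathbb R^{d-3}$ with pairwise distances greater than $c$. With $N$ as above, keep at most $(\log N/\log\log N)^2$ of them as slot colors, and put $o=0$.

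Use the layout of Section 3, placing color $z$ at site $x$ at the point $(z,x)$. Omit the dormant points and their colors, and make each port a pile. Every point is core. Each net is connected by unit steps, and points with different owners are more than $c$ apart. A switch point or trigger point is at distance one from each of its nets and more than $c$ from every other point outside those nets. Thus every $c$-approximate clustering answers the multi-prefix query, and Theorem 4 applies as before. ∎

**Remark 1 (Distinct Points).** In Theorem 1, a sufficiently small perturbation changes a hash value only with arbitrarily small probability. In Theorem 2, shrink the configuration slightly and then perturb it. Both bounds therefore hold for distinct points.

**Remark 2 (Vertex Updates).** Replace each net by a path, with a separate vertex for each attachment, and each device by a vertex that can be turned on or off. Theorem 4 then gives $\Omega(\Lambda\varphi(\Delta))$ for subgraph connectivity in graphs of maximum degree $\Delta\ge3$. For $\Delta\le\sqrt\Lambda$, treating a vertex update as $\Delta$ edge updates is thus optimal up to $\log\log n$ factors.

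### 4.2 Correct Updates and a Matching Upper Bound

Algorithm 2 of Shin et al. does not look for replacement edges outside the buckets affected by a deletion, and their Theorem 2 fails as written. Take $k=1$, $2\varepsilon=1$ and shifts $0,\frac12$. Insert
$$x_1=(\tfrac34,\tfrac14),\quad x_2=(\tfrac54,\tfrac14),\quad x_3=(\tfrac54,\tfrac34),\quad x_4=(\tfrac34,\tfrac34).$$
The graph $H$ is a four-cycle, and their forest omits $x_3x_4$. Deleting $x_2$ creates no new link. The forest then separates $x_3$ from $x_4$, although they collide. A general connectivity structure repairs this at little cost.

**Theorem 3.** For $t\le n$, after initialization, the hash-based clustering can be maintained in amortized expected time $O(td+t^2k\log n\,(\log\log n)^2)$ per operation.

*Proof.* Store the buckets in a hash table. For each point, store pointers to its buckets and the number of them that have size at least $k$. An update moves at most $t$ buckets across the threshold, so $O(tk)$ counters and core statuses change.

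Maintain the bipartite graph joining each core point to its $t$ buckets. Its components give the clusters, and an update changes $O(t^2k)$ edges. On $v$ vertices, Huang et al. (2023) support edge updates and connectivity queries in amortized expected time $O(\log v\,(\log\log v)^2)$. Here $v=O(nt)$. ∎

For $t^2k\le\sqrt\Lambda$ and $4\log(t^2k)\le d\le\log n$, Theorems 1 and 3 differ by a factor $O((\log\log n)^3)$.

### 4.3 Hardness of the Multi-Prefix Problem

In this subsection, $\ell=\log N$ and $\Lambda=\ell/\log\ell$, so that $\ell^\Lambda=N$. We take $N$ sufficiently large and $w=O(\ell)$.

**Theorem 4.** Let $1\le\Delta\le\Lambda^2$ and $10\Delta\le L\le100\Delta$. Fill all slots independently and uniformly. With probability at least $1-e^{-N}$, the family is hard in the following sense. Every data structure for it, with arbitrary preprocessing, makes $\Omega(TL\Lambda\varphi(\Delta))$ expected probes in $T\ge4N$ rounds.

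We isolate one time scale, following Fredman and Saks (1989), and keep a small part of the memory, as in cell sampling (Panigrahy et al., 2010; Larsen, 2012). The known difficulty is that a simulated query cannot tell whether the other cells it reads have been overwritten. Our new step, Lemmas 4 and 7, restricts the inputs so that little further information can make only few cells likely to be overwritten. Repeatedly fixing the status of those cells turns a rarely correct simulation into an almost always correct one.

#### 4.3.1 Assumptions and Parameter Setup

Fix a constant $0<\zeta\le10^{-4}$ with $3\zeta^2\le\ell/(20w)$, and put
$$p=\lfloor\zeta\varphi(\Delta)\rfloor,\qquad g=p+1,\qquad\delta=\ell^{-5},\qquad\lambda=\ell^{-14}.$$
Then
$$p\le\zeta\Delta,\qquad g\le2\zeta\Lambda,\qquad g^2\le3\zeta^2\max\{\Delta,\Lambda\}.\tag{1}$$

A *scale* is a power of two $R\in[\sqrt N,N]$. By bit reversal, any $R$ consecutive rounds update positions $a_1<\dots<a_R$, one in each aligned block of length $N/R$. The *index* of position $u$ is $\iota(u)=|\{i:a_i\le u\}|$. A uniform position has any given index with probability at most $2/R$. There are at most $N\ell$ such index maps.

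A *sketch* $\Sigma$ consists of a set $F^*\subseteq[R]$ and at most $\sqrt N$ pairs $(Y^a,W^a)$. Here $Y^a\in\mathbb Z_L^R$, and $W^a$ is a set of at most $\ell^6R$ cells. For a set $\pi$ of cells, let
$$Z(\Sigma,\pi)=\big\{j\in[R]\setminus F^*:\ \{Y^a_j:W^a\cap\pi=\emptyset\}\ne\mathbb Z_L\big\}.$$
The sketch *captures* a query if, for some $\pi$ with $|\pi|\le\Delta\ell/(20w)$, this set has size at most $\ell^6$ and contains the indices of at least $\Delta/2$ of its slots.

With probability at least $1-e^{-N}$, the family satisfies the following for every index map.

- **(F1)** For all $F\subseteq\{0,\dots,R\}$ and $z\in[\Delta]$, at most a $(2\Delta|F|/R)^z+1/N$ fraction of queries have $z$ or more slots with index in $F$.
- **(F2)** At most a $\Delta^2/R+1/N$ fraction have two slots with the same index.
- **(F3)** Every sketch captures at most an $N^{-1/10}+1/N$ fraction.

Indeed, each first term bounds the probability for one random query. For (F3), that probability is at most
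$$(2^w+1)^{\Delta\ell/(20w)}(2\Delta\ell^6/R)^{\Delta/2}\le N^{\Delta/10}N^{-\Delta/5}.$$
By Hoeffding's inequality, an excess of $1/N$ has probability at most $e^{-2N^2}$. There are only $\exp(N^{3/2}\ell^{O(1)})$ conditions.

Fix such a family. For a contradiction, suppose that $T$ rounds cost at most $TL\theta$ in expectation, where $\theta=\zeta'\Lambda\varphi(\Delta)$ and $\zeta'>0$ is a sufficiently small constant depending on $\zeta$.

#### 4.3.2 Isolating a Scale

With its coins fixed, a query is a decision tree on the memory contents at its start. This remains true if it writes, since we may keep only its first access to each cell. For a given memory, the *popularity* of a cell is the fraction of the $m$ queries that probe it. At scale $R$, a cell is

- *frequent* if its popularity exceeds $\ell^{12}/R$;
- *rare* if its popularity is below $\ell^{-12}/R$;
- *narrow* if it is neither frequent nor rare;
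- *wide* if its popularity lies in $[\ell^{-100g}/R,\ \ell^{12}/R]$.

A query is *cheap* if it answers no and probes at most $\ell^2$ cells, of which at most $p$ are narrow and at most $g^2$ are wide.

Consider a query time and the last $R$ rounds up to it. Set $Y_j=A_{a_1}+\dots+A_{a_j}$ and $Y_0=0$. Let $W(Y)$ be the set of cells written in those rounds before the query. Fix the coins and all earlier random choices other than these $R$ values. Then $Y=(Y_1,\dots,Y_R)$ is uniform and determines the memory. Outside $W(Y)$, the memory equals a fixed memory $\mu_0$. The prefix sum at $u$ is $Y_{\iota(u)}$ plus a constant depending on $u$.

**Lemma 3.** The time, the scale and the fixed randomness can be chosen so that some $\mathcal G\subseteq\mathbb Z_L^R$ with $|\mathcal G|\ge L^R\exp(-R\ell^{-8})$ has the following properties. For each $Y\in\mathcal G$, at least half the queries are cheap and $|W(Y)|\le\ell^6R$. The frequent cells and their contents are the same for all $Y\in\mathcal G$.

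*Proof.* Apply Markov's inequality to a uniformly chosen query time. There is one in a round $\tau\ge N$ whose expected cost is at most $4\theta$, and for which, at every scale, the last $R$ rounds have expected cost at most $4\ell RL\theta$.

There are at least $\ell/2$ scales. A cell is narrow at $O(\log\ell)$ of them and wide at $O(g\log\ell)$. Hence, at some scale,
$$\mathbb E\big[\#\text{narrow probes}+\#\text{wide probes}/g\big]=O(\theta/\Lambda)\le g/20.$$
The answer is yes with probability at most $\Delta/L\le1/10$, and $\theta=o(\ell^2)$. So the query is cheap with probability at least $0.84$.

By Markov's inequality again, with probability at least $1/2$ the following all hold: half the queries are cheap, $|W(Y)|\le\ell^6R$, and the average query cost is at most $\ell^2$. Fix the other randomness so that this holds for half of all $Y$.

Each such $Y$ has at most $R\ell^{-10}$ frequent cells. Their addresses and contents have $\exp(O(R\ell^{-9}))$ possibilities. Keep the most common one. ∎

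#### 4.3.3 Regularizing the Inputs

Probabilities over a set of inputs are uniform. The coordinate statements in the next two lemmas are the density restoration of Göös et al. (2016). We combine it with control over written cells.

**Lemma 4.** There are a nonempty $\mathcal Y\subseteq\mathcal G$, a set $F\subseteq[R]$ with $|F|\le2R\ell^{-3}$, and a set $J$ of at most $2R\ell^{11}$ cells such that:

1. $\Pr_{\mathcal Y}[Y_S=y]\le(e^\delta/L)^{|S|}$ for all $S\subseteq[R]\setminus F$ and all $y$.
2. $\Pr_{\mathcal Y}\big[|W(Y)\cap V|\ge\delta|V|+x\big]\le e^{-\lambda x}$ for all cell sets $V$ disjoint from $J$ and all $x\ge0$.

*Proof.* Among triples $(\mathcal Y,F,J)$ with $\emptyset\ne\mathcal Y\subseteq\mathcal G$ and $Y_F$ constant on $\mathcal Y$, maximize
$$\Psi=\ln|\mathcal Y|+(\ln L-\delta)|F|+\lambda\min_{Y\in\mathcal Y}|W(Y)\cap J|-\lambda\delta|J|.$$
The triple $(\mathcal G,\emptyset,\emptyset)$ shows that $\Psi\ge R\ln L-R\ell^{-8}$. Since $|\mathcal Y|\le L^{R-|F|}$, we also have
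$$\Psi\le R\ln L+R\ell^{-8}-\delta|F|-\lambda\delta|J|.$$
The size bounds follow. If the first claim failed, restricting to its event and adding $S$ to $F$ would increase $\Psi$. If the second failed, restricting to its event and adding $V$ to $J$ would increase $\Psi$. ∎

The *depth* of a nonempty $\mathcal Z\subseteq\mathcal Y$ is $\ln(|\mathcal Y|/|\mathcal Z|)$.

**Lemma 5.** Let $\mathcal Z$ have depth at most $B$, where $B\ge\ell$.

1. There are $F'\subseteq[R]\setminus F$ with $|F'|\le\ell^5B$ and a nonempty $\mathcal Z'\subseteq\mathcal Z$ such that $\Pr_{\mathcal Z'}[Y_S=y]\le(e^{2\delta}/L)^{|S|}$ for all $S\subseteq[R]\setminus(F\cup F')$ and all $y$.
2. At most $2\ell^{19}B$ cells outside $J$ belong to $W(Y)$ with probability at least $3\delta$ over $\mathcal Z$.

*Proof.* Choose a maximal $F'\subseteq[R]\setminus F$ on which some assignment has probability at least $(e^{2\delta}/L)^{|F'|}$ in $\mathcal Z$. Restrict to that assignment. Maximality gives the probability bound. By Lemma 4, the assignment had probability at most $e^B(e^\delta/L)^{|F'|}$, so $\delta|F'|\le B$.

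For the second claim, let $V$ be the set of these cells. The mean of $|W(Y)\cap V|$ is at least $3\delta|V|$, so this quantity is at least $2\delta|V|$ with probability at least $\delta$. Lemma 4 gives $\delta e^{-B}\le e^{-\lambda\delta|V|}$, as required. ∎

Next we extract a rectangle by the richness argument of Miltersen et al. (1998).

**Lemma 6.** Let $P$ be an integer with $\ell^6\le P\le N^{1/4}$, and put $\rho=P^{-2p}/144$. There are a set $\mathcal Z_0$ of depth at most $\ell^9R/P$, a query set $Q_0$, cell sets $\pi_q$ for $q\in Q_0$, and sets $G(Y)\subseteq Q_0$ for $Y\in\mathcal Z_0$, such that:

1. $|\pi_q|\le\ell^2$ and $\pi_q\cap J=\emptyset$. The slots of $q$ have distinct indices outside $F\cup\{0\}$.
2. If $Y\in\mathcal Z_0$ and $\pi_q\cap W(Y)=\emptyset$, then $q$ answers no on $Y$.
3. If $q\in G(Y)$, then $q$ is cheap on $Y$, and $\pi_q$ consists of non-frequent cells that $q$ probes on $Y$ and that lie outside $W(Y)$.
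4. $|G(Y)|\ge\max\{2\ell^{-3g}|Q_0|,\ \rho m\}$.

*Proof.* Call $(q,Y)$ *clean* if $q$ is cheap, probes no rare cell of $W(Y)\cup J$, and has distinct indices outside $F\cup\{0\}$. The rare cells in this set have total popularity at most $3/\ell$. By (F1) and (F2), each $Y\in\mathcal Y$ has at least $m/3$ clean queries.

Assign all addresses randomly to $P$ groups. By Chernoff's bound, some assignment has the following property for a set $\mathcal Y_1$ containing half of $\mathcal Y$: every group contains at most $2\ell^6R/P$ cells of $W(Y)$.

A step of a clean query is *special* if it probes a non-frequent cell of $W(Y)\cup J$. Such a cell is narrow, so there are at most $p$ special steps. The set of their step numbers has at most $\ell^{3p}$ possibilities. Fix the most common set $I$, and call clean pairs with this set *valid*. Their density in $[m]\times\mathcal Y_1$ is at least $\alpha=\ell^{-3p}/3$.

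Let Alice hold $q$ and Bob hold $Y$. Alice simulates $q$ for at most $\ell^2$ steps. At a step in $I$, she sends the group of the requested cell. Bob returns the addresses and contents of the cells of $W(Y)$ in that group, so she learns the true content. At other steps, she uses the common content if the cell is frequent and $\mu_0$ otherwise. Pad the protocol to exactly $|I|$ exchanges. On valid pairs the simulation is exact.

Transcripts partition $[m]\times\mathcal Y_1$ into rectangles $Q\times\mathcal Y_2$. Each $Y$ meets at most $P^p$ of them, and each $q$ meets at most $\Gamma=\exp(O(\ell^8R/P))$. Rectangles with $|Q|<\alpha m/(4P^p)$ thus have total measure at most $\alpha/4$. So do those with $|\mathcal Y_2|<\alpha|\mathcal Y_1|/(4\Gamma)$. Some remaining rectangle has valid density at least $\alpha/2$.

In this rectangle, let $G(Y)$ be the set of queries valid with $Y$. Let $\mathcal Z_0$ consist of the inputs with $|G(Y)|\ge\alpha|Q|/4$; they form at least an $\alpha/4$ fraction of $\mathcal Y_2$. Put $Q_0=\bigcup_{Y\in\mathcal Z_0}G(Y)$. This gives the depth bound and claim 4.

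Let $\pi_q$ be the set of non-frequent cells that Alice reads at steps outside $I$. It depends only on $q$ and the fixed transcript. Claims 1 and 3 follow from validity. Her simulated answer also depends only on $q$ and the transcript, and it is no because $q$ is valid with some input. If $\pi_q\cap W(Y)=\emptyset$, every value she uses is correct for $Y$. This proves claim 2. ∎

#### 4.3.4 Queries with Few Slots

**Lemma 7.** The assumed data structure does not exist if $\Delta\le\Lambda$.

*Proof.* Apply Lemma 6 with $P=\ell^{200g}$, which is at most $N^{1/4}$ by (1). We construct decreasing sets $\mathcal Z_j$ and $Q_j$ such that $\mathcal Z_j$ has depth at most $B_j=\ell^{20j+9}R/P$, and $G(Y)\subseteq Q_j$ for every $Y\in\mathcal Z_j$.

Let $V_j$ be the set of cells outside $J$ that are written with probability at least $3\delta$ over $\mathcal Z_j$. By Lemma 5, $|V_j|\le2\ell^{19}B_j$. For each $q\in Q_j$, the set $\pi_q\setminus V_j$ meets $W(Y)$ with probability at most $3\ell^{-3}$. Hence, for at least half of $\mathcal Z_j$, this happens for at most $6\ell^{-3}|Q_j|$ queries of $Q_j$.

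Among these inputs, let $D_j$ be the most common value of $W(Y)\cap V_j$, and let $\mathcal Z_{j+1}$ consist of those attaining it. Its depth is at most $B_j+(1+|V_j|)\ln2\le B_{j+1}$. Put
$$Q_{j+1}=\{q\in Q_j:\pi_q\cap D_j=\emptyset\}.$$
Lemma 6(3) preserves the invariant. By Lemma 6(2), on each $Y\in\mathcal Z_{j+1}$ at most $6\ell^{-3}|Q_j|$ queries of $Q_{j+1}$ answer yes.

Every $Q_j$ has size at least $2\ell^{-3g}|Q_0|$. Therefore some $j<3g$ satisfies $|Q_{j+1}|\ge|Q_j|/\ell$. Write $Q^*=Q_{j+1}$. Then $|Q^*|\ge\rho m$, and
$$\text{on every }Y\in\mathcal Z_{j+1},\text{ at least a }1-6\ell^{-2}\text{ fraction of }Q^*\text{ answers no.}\tag{2}$$

Apply Lemma 5(1) to $\mathcal Z_{j+1}$, obtaining $\mathcal Z'$ and $F'$. We have
$$2\Delta|F'|/R\le\ell^{60g+17}/P\le P^{-1/2}.$$
By (F1), at most $(P^{-\Delta/4}+1/N)m$ queries have $\Delta/2$ or more slots with index in $F'$. This is $o(\rho m)$, because (1) gives $2p\le\Delta/8$ and $P^{2p}\le N^{1200\zeta^2}$.

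Every other query of $Q^*$ has a set $S$ of at least $\Delta/2$ distinct indices in $[R]\setminus(F\cup F')$. A no answer forbids one value at each of them. Its probability over $\mathcal Z'$ is therefore at most
$$(L-1)^{|S|}(e^{2\delta}/L)^{|S|}\le e^{-\Delta/(2L)+2\delta\Delta}\le e^{-1/200}+o(1).$$
Averaging over $Q^*$ contradicts (2). ∎

#### 4.3.5 Queries with Many Slots

For larger $\Delta$ we show that a few probed addresses would reveal too much about a random query. The use of random query sets together with a check of the simulated run follows Ko (2026a,b); see also arXiv:2612.38361. Here we pay only for the wide cells of the run, which gives the term $\Lambda\sqrt\Delta$.

**Lemma 8.** The assumed data structure does not exist if $\Delta>\Lambda$.

*Proof.* Apply Lemma 6 with $P=\ell^{40}$, so that $\rho\ge\ell^{-80g}\ge N^{-160\zeta}$. Apply Lemma 5(1) to $\mathcal Z_0$, obtaining $\mathcal Z'$ and $F'$. Again $2\Delta|F'|/R\le P^{-1/2}$. By (F1), at most $2m/N=o(\rho m)$ queries have $\Delta/2$ or more slots with index in $F'$.

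Let $Q'$ consist of the queries that belong to $G(Y)$ with probability at least $\ell^{-3g}$ over $\mathcal Z'$. The mean of $|G(Y)\setminus Q'|$ is at most $\ell^{-3g}|Q_0|$. By Lemma 6(4), some $Y^*\in\mathcal Z'$ has $|G(Y^*)\cap Q'|\ge\rho m/2$.

For $q\in Q'$, the event $\mathcal E_q=\{Y\in\mathcal Z':W(Y)\cap\pi_q=\emptyset\}$ has probability at least $\ell^{-3g}$. Let $S_q$ be the set of indices in $[R]\setminus(F\cup F')$ at which some value has probability below $1/(2L)$ given $\mathcal E_q$. Lemma 5(1) bounds the entropy of $Y_{S_q}$ from below. Pinsker's inequality and subadditivity bound it from above. In natural units,
$$|S_q|(\ln L-2\delta)-3g\ln\ell\ \le\ \mathrm{Ent}(Y_{S_q}\mid\mathcal E_q)\ \le\ |S_q|\Big(\ln L-\frac1{2L^2}\Big).$$
Thus $|S_q|\le12L^2g\ln\ell\le\ell^6$.

Draw $K=\ell^{3g+4}\le\sqrt N$ independent inputs $Y^a$ from $\mathcal Z'$. Fix $q\in Q'$, an index $j\in[R]\setminus(F\cup F'\cup S_q)$ and a value $v$. The probability that no sample lies in $\mathcal E_q$ and has $Y^a_j=v$ is at most $\exp(-\ell^4/(2L))\le\exp(-\ell^2/200)$. There are only $e^{O(\ell)}$ triples $(q,j,v)$, so we can fix samples for which none of these failures occurs.

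Let $\Sigma$ consist of $F\cup F'$ and the pairs $(Y^a,W(Y^a))$. For $q\in Q'$, we have $Z(\Sigma,\pi_q)\subseteq S_q$. By Lemma 6(2), $Z(\Sigma,\pi_q)$ contains every index of $q$ outside $F'$. It is unchanged if we replace $\pi_q$ by $\pi_q\cap U$, where
$$U=\bigcup_aW(Y^a),\qquad |U|\le\ell^{13g}R.$$

On $Y^*$, at most $\ell^{-87g}m=o(\rho m)$ queries probe a cell of $U$ with popularity below $\ell^{-100g}/R$. For every other $q\in G(Y^*)$, all cells of $\pi_q\cap U$ are wide. By cheapness and (1),
$$|\pi_q\cap U|\le g^2\le\Delta\ell/(20w).$$
Hence $\Sigma$ captures at least $\rho m/4\ge N^{-160\zeta}m/4$ queries, contradicting (F3). ∎

*Proof of Theorem 4.* For every family satisfying (F1)–(F3), Lemmas 7 and 8 rule out expected cost at most $\zeta'TL\Lambda\varphi(\Delta)$. ∎

## 5 DISCUSSION

For $t^2k\le\sqrt{\log n/\log\log n}$, the product $t^2k\log n$ in the bound of Shin et al. is inherent in their clustering, up to powers of $\log\log n$. For $t,k=\Theta(\log n)$, the exponent of the logarithm cannot fall below two. We do not close the remaining gap between two and four. Ko (2026a) discusses barriers to cell-probe bounds beyond $\log^2n$.

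It also remains open whether $\Omega(\Delta\Lambda)$ holds for all $\Delta\le\Lambda$. Lemma 7 stops at $\sqrt\Lambda$ because it retains an $\ell^{-O(p^2)}$ fraction of polynomially many queries. Finally, our datasets are worst-case inputs, and the lower bounds do not cover i.i.d. data.
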